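# THE NUMBER OF APPROXIMATE HESSIAN MATRICES NEEDED IN SECOND-ORDER SUFFICIENT CONDITIONS FOR $C^1$ MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many approximate Hessian matrices, or recession matrices, the sufficient condition of Guerraggio, Luc and Minh requires in the worst case, for the Pareto order and a tangent cone which is a subspace. With $m$ objectives, $n$ variables, tangent dimension $d$ and condition number $K\ge2$, the number of symmetric matrices is of order $m(n+(d-1)\sqrt K)$. We also find the order of the saving obtained from nonsymmetric matrices. For symmetric matrices the lower bound persists on a $d$-dimensional orthant, even if every direction has its own approximate Hessian.

## 1. Introduction

For problems whose data are not twice differentiable, second order optimality conditions are usually expressed through directional derivatives [4, 7] or through sets of matrices [6, 8, 10]. Guerraggio, Luc and Minh [6] treat multiobjective problems with $C^1$ data by means of the approximate Hessians of Jeyakumar and Luc [10]. Their sufficient conditions ask that every matrix in the closed convex hull of an approximate Hessian, and every nonzero recession matrix, be positive on the tangent cone. They point out that approximate Hessians can be smaller than the Clarke generalized Hessian. This is useful, because a set with $N$ generators reduces the second order hypothesis to $N$ definiteness tests.

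Our aim is to find how far this reduction can go. Let there be $m$ objectives and $n$ variables, let the tangent cone be a subspace of dimension $d$, and let the Hessians have condition number at most $K$ on it, where $K\ge 2$. We show that, for the Pareto order, the number of matrices needed in the worst case is of order

$$\nu_\tau:=m\Big(n+\frac{(d-1)\sqrt K}{1+\tau}\Big).$$

Here $\tau\ge0$ bounds the asymmetry of the matrices used, and $\tau=0$ for symmetric ones. For $C^1$ data this counts recession matrices. For $C^{1,1}$ data it counts the elements of a finite approximate Hessian. By contrast, a polytope which passes the same test and contains the Clarke generalized Hessian may need $\frac12(K/2d)^{(d-1)/2}$ vertices.

Approximate Hessians can be small because they describe a derivative one direction at a time, a phenomenon which goes back to Sweetser's plenary hulls [14]. Minimality with respect to inclusion is studied, for a related notion of approximate Hessian, in [12]. The closest quantitative results known to us concern matrices whose values at every nonzero vector span $R^n$ [2, 16]. For that property $2n-1$ symmetric matrices suffice. It ignores the sign conditions, which are the source of the factor $\sqrt K$. For $m=1$ and symmetric matrices of rank one, our question is essentially one about cutting a sphere into small cells by hyperplanes, where lower bounds come from counting cells [9]. We allow arbitrary rank and, in Theorem 3.2, arbitrary signature. The proof borrows Gluskin's use of Šidák's inequality [5] and Kane's rotation argument for Gaussian polynomials [11].

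Section 2 contains the definitions and two test functions. Section 3 gives the lower bounds and Section 4 the matching construction. Section 5 treats a problem with inequality constraints and compares the results with the Clarke generalized Hessian.

## 2. Approximate Hessian matrices

Throughout, $R^m$ is ordered by $R^m_+$, norms are euclidean, and $c,C$ denote positive absolute constants. An $m\times n\times n$-matrix is a tuple $M=(M_1,\dots,M_m)$ of $n\times n$-matrices. It is *symmetric* if all the $M_j$ are. We write

$$Mw=(M_1w,\dots,M_mw),\qquad M_j(v,w)=\langle v,M_jw\rangle .$$

Let $f:R^n\to R^m$ be of class $C^1$. A nonempty closed set $H$ of such matrices is an *approximate Hessian* of $f$ at $x$ if

$$\limsup_{t\downarrow0}\frac{\langle V,\nabla f(x+tw)-\nabla f(x)\rangle}{t}\le\sup_{M\in H}\langle V,Mw\rangle$$

for all $w\in R^n$ and $V=(v_1,\dots,v_m)\in(R^n)^m$. An approximate Hessian map $\partial^2f$ is upper semicontinuous at $x_0$ if, for each $\varepsilon>0$, one has $\partial^2f(x)\subseteq\partial^2f(x_0)+\varepsilon B$ near $x_0$, where $B$ is the unit ball. The *recession matrices* of $H$ are the limits of sequences $t_kM^k$ with $t_k\downarrow0$ and $M^k\in\operatorname{co}H$. They form the cone $(\operatorname{co}H)_\infty$.

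A matrix $M$ is *positive at* $u$ if $M_j(u,u)>0$ for all $j$. A set $H$ is positive at $u$ if every element of

$$\overline{\operatorname{co}}\,H\cup\big((\operatorname{co}H)_\infty\setminus\{0\}\big)$$

is positive at $u$. It is *positive on* a cone $T$ if it is positive at every nonzero $u\in T$.

In these terms, the second order hypothesis of [6, Theorem 4.1(ii)] says that $\partial^2f$ is upper semicontinuous at $x_0$ and that $\partial^2f(x_0)$ is positive on the tangent cone to the feasible set. In [6, Theorem 4.3], each nonzero tangent direction $u$ has its own multiplier, and an approximate Hessian of the corresponding Lagrangian must be positive at $u$.

To measure asymmetry, call $M$ *$\tau$-sectorial* on a subspace $T$ if, for all $j$ and all $v,w\in T$,

$$M_j(w,w)\ge0,\qquad |M_j(v,w)-M_j(w,v)|\le2\tau\sqrt{M_j(v,v)M_j(w,w)}.$$

Every finite set which is positive on $T$ consists of $\tau$-sectorial matrices for some $\tau$.

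**Lemma 2.1.** *If $H$ is positive on a closed cone $T$, then there is $\gamma>0$ such that $M_j(u,u)\ge\gamma(1+\|M\|)$ for all $j$, all $M\in\overline{\operatorname{co}}\,H$ and all unit vectors $u\in T$.*

*Proof.* Otherwise there are $j$, $M^k\in\overline{\operatorname{co}}\,H$ and unit vectors $u_k\to u$ in $T$ with $M^k_j(u_k,u_k)<(1+\|M^k\|)/k$. If $\{M^k\}$ is bounded, any cluster point fails to be positive at $u$. If it is unbounded, a subsequence of $M^k/\|M^k\|$ converges to a nonzero recession matrix which fails to be positive at $u$. □

The next lemma realizes a prescribed set of Hessians. A realization theorem for Clarke Jacobians, with no assumption on the interior, is proved in [1].

**Lemma 2.2.** *Let $\mathcal K$ be a closed convex set with nonempty interior in the space of symmetric matrices. There is a $C^1$ function $f$ with $\nabla f(0)=0$ such that*

(i) *$\mathcal K$ is an approximate Hessian of $f$ at every point;*

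(ii) *every approximate Hessian $H$ of $f$ at $0$ satisfies $\mathcal Kw\subseteq\overline{(\operatorname{co}H)w}$ for all $w$.*

*If $\mathcal K$ is compact, then $f$ is $C^{1,1}$ and its Clarke generalized Hessian at $0$ is $\mathcal K$.*

*Proof.* Take a sequence $\{A^k\}$ in $\operatorname{int}\mathcal K$ each tail of which is dense in $\mathcal K$. Let $A(s)$ be a smooth path, equal to $A^1$ for $s\le0$, which successively rests at $A^k$ for one unit of time and moves along $[A^k,A^{k+1}]$. Put $f(0)=0$ and

$$f_j(x)=\tfrac12A_j(-\log\|x\|)(x,x)\quad(x\neq0).$$

For $x\ne0$ and $s=-\log\|x\|$ we have

$$\nabla f(x)=A(s)x+O(\|A'(s)\|\|x\|),\qquad \nabla^2f(x)=A(s)+O(\|A'(s)\|+\|A''(s)\|).$$

Each segment is a compact subset of $\operatorname{int}\mathcal K$. By traversing it slowly enough, we obtain $\|A'\|\le1$ and $\nabla^2f(x)\in\mathcal K$ for all $x\ne0$. Then $A$ grows at most linearly, so $f$ is $C^1$ and $\nabla f(0)=0$. The mean value theorem applied to $t\mapsto\langle V,\nabla f(x+tw)\rangle$ gives (i).

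The resting intervals provide $t_k\downarrow0$ such that

$$\nabla f(t_kw)=t_kA^kw,\qquad\nabla^2f(t_kw)=A^k\qquad(\|w\|=1).\tag{1}$$

Hence $\sup_H\langle V,Mw\rangle\ge\sup_{\mathcal K}\langle V,Aw\rangle$, and (ii) follows by separation. The last assertion follows from (1) and the inclusion $\nabla^2f(x)\in\mathcal K$. □

Fix $K\ge2$ and set

$$\mathcal K^b=\{A\text{ symmetric}: I\preceq A_j\preceq KI\text{ for all }j\},\qquad \mathcal K^r=\{\rho A:\rho\ge1,\ A\in\mathcal K^b\}.$$

Let $f^b$ and $f^r$ be the corresponding functions. Both sets are positive on $R^n$. Thus both functions satisfy the hypotheses of [6, Theorem 4.1(ii)] at $0$, for every feasible set containing $0$.

## 3. Necessary number of matrices

Let $\mathcal L$ be a finite set of matrices. We say that $\mathcal L$ *supplies* a set $H$ in either of the following cases:

(a) $H$ is an approximate Hessian of $f^b$ at $0$, and $H\subseteq\mathcal L$;

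(b) $H$ is an approximate Hessian of $f^r$ at $0$, and the convex cone $(\operatorname{co}H)_\infty$ is generated by a subset of $\mathcal L$.

In case (b) only recession matrices are counted. Neither case requires upper semicontinuity.

**Theorem 3.1.** *Let $T\subseteq R^n$ be a subspace of dimension $d\ge1$, and let the elements of $\mathcal L$ be $\tau$-sectorial on $T$. If $\mathcal L$ supplies a set which is positive on $T$, then $|\mathcal L|\ge c\,\nu_\tau$.*

For symmetric matrices much less positivity is needed. We identify $R^d$ with the span of the first $d$ coordinate vectors of $R^n$.

**Theorem 3.2.** *Let $1\le d\le n$, and let the elements of $\mathcal L$ be symmetric, possibly indefinite. Assume that for every nonzero $u\in R^d_+$, the set $\mathcal L$ supplies some $H_u$ which is positive at $u$. Then $|\mathcal L|\ge c\,\nu_0$.*

Both proofs rest on two lemmas. Denote by $\mathcal L(x)$ the set of elements of $\mathcal L$ which are positive at $x$.

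**Lemma 3.3.** *If $\mathcal L$ supplies a set which is positive at $x\neq0$, then*

$$\mathcal K^bx\subseteq\operatorname{cone}\{Mx:M\in\mathcal L(x)\}.\tag{2}$$

*In particular, $|\mathcal L|\ge mn$.*

*Proof.* In case (a), (2) follows from Lemma 2.2(ii). In case (b), let $A\in\mathcal K^b$. That lemma gives $M^k\in\operatorname{co}H$ with $\|M^kx-kAx\|\le1$. By Lemma 2.1, applied to the ray through $x$, the sequence $M^k/k$ is bounded. A cluster point $M_*$ is a recession matrix with $M_*x=Ax$. All nonzero generators of $(\operatorname{co}H)_\infty$ are positive at $x$, so (2) holds. Finally, $\mathcal K^bx$ has nonempty interior in $(R^n)^m$. □

It remains to bound $|\mathcal L|$ by the second term of $\nu_\tau$, so we assume $d\ge2$. As $\mathcal K^b$ is orthogonally invariant, we may take $T=R^d$ when using (2). For the rest of this section, each $M_j$ is replaced by its leading $d\times d$ block. This preserves (2) for $x\in R^d$.

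Put $h=\lfloor d/2\rfloor$ and $\kappa=(K-1)/(2\sqrt K)\ge\sqrt K/4$. For a standard normal variable $g$, let

$$\varphi(s)=-\log P(|g|\le s),\qquad\varphi(\infty)=0.$$

This function is decreasing and integrable on $(0,\infty)$. Given $x\in R^d$ and a diagonal $d\times d$-matrix $D$, define for $M\in\mathcal L(x)$

$$q_M=\sum_jM_j(x,x),\qquad \beta_M=\frac1{q_M}\Big(\sum_j\|DM_jx\|^2\Big)^{1/2}.$$

Put $\beta_M=0$ for the other elements of $\mathcal L$.

**Lemma 3.4.** *Assume that (2) holds, that $0<\|x\|\le4\sqrt d$, and that more than $d/2$ diagonal entries of $D$ have modulus at least $1/10$. Then, with $t=\kappa/1000$,*

$$\sum_{M\in\mathcal L}\varphi(t/\beta_M)\ge mh.$$

*Proof.* Let $\zeta_1,\dots,\zeta_m$ be independent standard Gaussian vectors in $R^d$, and let $Y=(D\zeta_1,\dots,D\zeta_m)$. Consider the event

$$\Omega=\{|\langle Y,Mx\rangle|\le tq_M\text{ for all }M\in\mathcal L(x)\}.$$

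Šidák's inequality [13] states that $P(|X_i|\le t_i\text{ for all }i)\ge\prod_iP(|X_i|\le t_i)$ for centered jointly Gaussian variables. Therefore

$$P(\Omega)\ge\exp\Big(-\sum_M\varphi(t/\beta_M)\Big).\tag{3}$$

We now bound $P(\Omega)$ from above. Let $w=x/\|x\|$, let $y\perp w$ be a unit vector, and put $a=(w+\sqrt Ky)/\sqrt{K+1}$. Then

$$\big(I+(K-1)aa^T\big)w=\frac{2K}{K+1}(w+\kappa y).$$

Let $\Pi$ be the orthogonal projection onto $x^\perp$. Choose unit vectors $y_j\perp x$ with $\langle D\zeta_j,y_j\rangle=\|\Pi D\zeta_j\|$. By the last identity and (2),

$$G^\pm:=(x\pm\kappa\|x\|y_j)_{j=1}^m=\sum_{M\in\mathcal L(x)}\lambda^\pm_MMx\quad\text{with }\lambda_M^\pm\ge0.$$

Pairing with $(x,\dots,x)$ gives $\sum\lambda_M^\pm q_M=m\|x\|^2$. On $\Omega$ we thus have $|\langle Y,G^\pm\rangle|\le tm\|x\|^2$. Considering $G^+-G^-$, we obtain

$$\sum_j\|\Pi D\zeta_j\|\le tm\|x\|/\kappa .$$

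There is a subspace of dimension $h+1$ on which $\|D\zeta\|\ge\|\zeta\|/10$. It contains a subspace of dimension $h$ on which $D\zeta\perp x$. Hence $\Pi D$ has at least $h$ singular values not smaller than $1/10$. Consequently $\|\Pi D\zeta_j\|\ge\|\zeta_j'\|/10$, where the $\zeta'_j$ are independent standard Gaussian vectors in $R^h$. Since $d\le3h$, the event $\Omega$ implies

$$\sum_j\|\zeta'_j\|\le mr,\qquad r:=0.07\sqrt h.$$

The unit ball of $R^h$ has volume at most $(2\pi e/h)^{h/2}$, so $P(\|\zeta_1'\|\le\rho)\le(\rho\sqrt{e/h})^h$. For $s>0$ this yields

$$Ee^{-s\|\zeta_1'\|}=\int_0^\infty e^{-\rho}P(\|\zeta'_1\|\le\rho/s)\,d\rho\le h!\,\big(\sqrt{e/h}\,/s\big)^h.$$

Taking $s=h/r$ in Markov's inequality, we get

$$P(\Omega)\le\big(e^{sr}Ee^{-s\|\zeta_1'\|}\big)^m\le(0.07\,e^{3/2})^{mh}\le e^{-mh}.$$

Comparison with (3) proves the lemma. □

We shall apply Lemma 3.4 to a random pair $(x,D)$. Suppose that its hypotheses hold with probability at least $1/2$, and that for some $b>0$,

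$$P(\beta_M>s)\le b/s\quad\text{for all }s>0\text{ and }M\in\mathcal L.\tag{4}$$

Then

$$E\varphi(t/\beta_M)=\int_0^\infty P(\beta_M>t/s)\,(-\varphi'(s))\,ds\le\frac bt\int_0^\infty\varphi(s)\,ds.$$

The sum of these expectations is at least $mh/2$, whence

$$|\mathcal L|\ge c\,m(d-1)\sqrt K/b.\tag{5}$$

*Proof of Theorem 3.1.* Let $x$ be standard Gaussian and let $D=I$. The hypotheses of Lemma 3.4 hold with probability at least $15/16$.

Fix $M\in\mathcal L$. Let $\lambda$ be the largest eigenvalue of the symmetric part of $\sum_jM_j$, and let $a$ be a corresponding unit eigenvector. For every unit vector $y$, sectoriality gives

$$|M_j(y,x)|^2\le(1+\tau)^2M_j(y,y)M_j(x,x)\le(1+\tau)^2\lambda M_j(x,x).$$

If $M\in\mathcal L(x)$, it follows that $\beta_M^2\le(1+\tau)^2\lambda/q_M$. Also $q_M\ge\lambda\langle a,x\rangle^2$. Thus $\beta_M\le(1+\tau)/|\langle a,x\rangle|$, and (4) holds with $b=1+\tau$. The theorem follows from (5) and Lemma 3.3. □

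*Proof of Theorem 3.2.* Let $z$ be standard Gaussian in $R^d$ and set

$$x=(z_1^2,\dots,z_d^2)\in R^d_+,\qquad D=\operatorname{diag}(z_1,\dots,z_d).$$

We have $E\|x\|^2=3d$ and $P(|z_i|<1/10)\le0.08$. By Markov's inequality, the hypotheses of Lemma 3.4 fail with probability at most $3/16+0.16<1/2$. It therefore suffices to prove (4) with an absolute constant $b$.

We first show, by the rotation argument of [11], that every real polynomial $Q$ of degree at most four satisfies

$$P\big(|\langle\nabla Q(z),\zeta\rangle|>s|Q(z)|\big)\le21/s,\tag{6}$$

where $\zeta$ is an independent copy of $z$. Put $p(\theta)=Q(z\cos\theta+\zeta\sin\theta)$. By rotation invariance, the probability in (6) is the expected proportion of angles for which $|p'(\theta)|>s|p(\theta)|$. If $p\equiv0$, there are no such angles. Otherwise $|p(\theta)|$ is a constant times a product of at most eight factors $|e^{i\theta}-r_le^{i\theta_l}|$. The logarithmic derivative of such a factor has modulus

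$$\frac{r_l|\sin(\theta-\theta_l)|}{1+r_l^2-2r_l\cos(\theta-\theta_l)}\le\frac12\Big|\cot\frac{\theta-\theta_l}2\Big|\le\frac1{\operatorname{dist}(\theta,\theta_l)},$$

where the distance is taken on the circle. The angles in question thus lie in eight arcs of length at most $16/s$. This proves (6).

Now fix $M\in\mathcal L$. Let $\eta$ be an independent standard Gaussian vector in $R^m$ and put $Q(z)=\sum_j\eta_jM_j(x,x)$. Since $M$ is symmetric,

$$\langle\nabla Q(z),\zeta\rangle=4X,\qquad X:=\sum_j\eta_j\langle\zeta,DM_jx\rangle.$$

Condition on a value of $z$ for which $\beta_M>s$, and write $S=\beta_Mq_M$. Then $EX^2=S^2$ and

$$EX^4=3E\Big(\sum_j\langle\zeta,DM_jx\rangle^2\Big)^2\le9S^4.$$

By the Paley–Zygmund inequality, $|X|>S/2$ with probability at least $1/16$. The variable $Q(z)$ is centered Gaussian with standard deviation at most $q_M$, so $|Q(z)|\le3q_M$ with probability at least $31/32$. Hence, with conditional probability at least $1/32$,

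$$|\langle\nabla Q(z),\zeta\rangle|>2sq_M\ge\tfrac23s|Q(z)|.$$

Applying (6) for each fixed $\eta$, we deduce that $P(\beta_M>s)/32\le63/(2s)$. This is (4) with $b=1008$. □

## 4. Sufficient number of matrices

We now show that the lower bounds have the right order. Note that for a positive set of symmetric matrices, Lemma 2.1 always provides a finite bound $K$ as in the following theorem.

**Theorem 4.1.** *Let $f$ be of class $C^1$, let $T$ be a subspace of dimension $d\ge1$, and let $\partial^2f$ be an approximate Hessian map which is upper semicontinuous at $x_0$. Assume that $H=\partial^2f(x_0)$ is positive on $T$ and consists of symmetric matrices whose components have condition number at most $K$ on $T$. Then for every $\tau\ge0$ there is a set*

$$H'=M^0+\operatorname{cone}\{M^1,\dots,M^N\},\qquad N\le C\nu_\tau,$$

*which is positive on $T$ and is an approximate Hessian of $f$ at every point near $x_0$. The matrices $M^i$ are $\tau$-sectorial on $T$, and symmetric if $\tau=0$. If $H$ is bounded, then $H'$ can instead be taken to consist of at most $N+1$ such matrices.*

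Using $H'$ near $x_0$ and $\partial^2 f$ elsewhere gives an approximate Hessian map which again satisfies the second order hypothesis of [6, Theorem 4.1(ii)]. The main step of the proof is the following lemma.

**Lemma 4.2.** *Let $d\ge2$, $\sigma>0$ and $\tau\ge0$. There is a family of at most $Cd(1+\sigma/(1+\tau))$ matrices of size $d\times d$, all $\tau$-sectorial on $R^d$, such that for every orthonormal pair $(w,y)$ some member $G$ satisfies*

$$G(y,w)>\sigma G(w,w)>0.$$

*Proof.* We first find $\ell\le Cd$ linear maps $P_i:R^d\to R^2$ such that, for every orthonormal pair, some $i$ satisfies

$$\|P_iw-e_1\|\le1/10,\qquad\|P_iy-e_2\|\le1/10.\tag{7}$$

Let $\ell\ge d$, and let the entries of the $P_i$ be independent standard normal variables. Regard a pair as a $d\times2$-matrix $W$. The probability $\pi_0$ that $\|P_iW-I\|\le1/20$ is a positive absolute constant. By Chernoff's bound, this inequality holds for at least $\pi_0\ell/2$ indices, except with probability at most $e^{-\pi_0\ell/8}$.

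Fix $\delta>0$ with $6400\delta^2<\pi_0/2$, and take a $\delta$-net of the set of orthonormal pairs with at most $(1+3/\delta)^{2d}$ elements. The $2\ell\times d$-matrix formed by the $P_i$ has operator norm at most $\sqrt{2\ell}+\sqrt d+\sqrt\ell\le4\sqrt\ell$, except with probability at most $2e^{-\ell/2}$ (see [15]). For $\ell$ a large constant multiple of $d$, some realization therefore satisfies the norm bound and has at least $\pi_0\ell/2$ good indices at every net point.

If $W'$ is a net point within $\delta$ of $W$, then $\sum_i\|P_i(W-W')\|^2\le16\ell\delta^2$. So fewer than $\pi_0\ell/2$ indices have $\|P_i(W-W')\|>1/20$. This proves (7).

Next put $\varepsilon=\min\{1/100,(1+\tau)/(15\sigma)\}$. For every integer multiple $\theta$ of $\varepsilon$ in $[-1,1]$, let $a=(-\sin\theta,\cos\theta)$, $b=(\cos\theta,\sin\theta)$ and

$$B_\theta=aa^T+\varepsilon^2bb^T+\tau\varepsilon(ab^T-ba^T).$$

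In the coordinates $(\langle a,\cdot\rangle,\varepsilon\langle b,\cdot\rangle)$ this form is the inner product plus $\tau$ times the determinant, so it is $\tau$-sectorial. Our family consists of the matrices $P_i^TB_\theta P_i$. It has at most $\ell(1+2/\varepsilon)$ members.

Given $(w,y)$, take $i$ from (7) and set $p=P_iw$, $r=P_iy$. Choose $\theta$ so that $\arg p-\theta\in[\varepsilon,2\varepsilon]$. Then $|\theta|\le0.13$, and

$$0.8\varepsilon\le\langle a,p\rangle\le2.2\varepsilon,\quad0.8\le\langle b,p\rangle\le1.1,\quad\langle a,r\rangle\ge0.8,\quad|\langle b,r\rangle|\le1.1.$$

Hence $0<B_\theta(p,p)\le7\varepsilon^2$, while

$$B_\theta(r,p)\ge0.64\varepsilon-1.21\varepsilon^2+\tau\varepsilon(0.64-2.42\varepsilon)\ge(1+\tau)\varepsilon/2.$$

The ratio is at least $(1+\tau)/(14\varepsilon)>\sigma$. □

*Proof of Theorem 4.1.* We may assume $T=R^d$. Take $\gamma$ from Lemma 2.1, and put $\varepsilon=\gamma/4$, $\sigma=3\sqrt K$ and $J=(I,\dots,I)$. Near $x_0$ we have $\partial^2f(x)\subseteq H+\varepsilon B$.

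Consider $A=M+\Delta-\varepsilon J$ with $M\in H$ and $\|\Delta\|\le\varepsilon$. For a unit vector $w\in T$ we have $A_j(w,w)\ge M_j(w,w)/2$. If $y\in T$ is a unit vector orthogonal to $w$, the Cauchy–Schwarz inequality gives $|M_j(y,w)|\le\sqrt KM_j(w,w)$. Consequently there is $\gamma'>0$, independent of $A$, such that for all $j$ and all such $w,y$,

$$A_j(w,w)\ge\gamma'\|A\|,\qquad|A_j(y,w)|\le\sigma A_j(w,w).\tag{8}$$

Let $\mathcal A$ be the compact set of matrices of norm one which satisfy (8).

We need some further forms to handle directions outside $T$. Write $v=(v',v'')\in R^d\times R^{n-d}$, and regard $v'$ and $v''$ as coefficient lists of polynomials in one variable. The coefficients of

$$v''w''\qquad\text{and}\qquad v'w''+v''w'$$

are at most $3n$ symmetric bilinear forms $Z_l(v,w)$ which vanish on $T\times T$. If all of them vanish at a pair of nonzero vectors $v,w$, then $v,w\in T$. Indeed, the first product shows that, say, $v''=0$. Then $v'\ne0$, and the second expression gives $w''=0$.

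Take the matrices of Lemma 4.2, extended by zero, together with all $\pm Z_l$. When $d=1$, use the projection onto $T$ in place of the family of that lemma. Let $\mathcal G$ consist of the tuples with one of these matrices in one position and zeros elsewhere. Then $|\mathcal G|\le C\nu_\tau$.

We claim that for unit $V,w$ and $A\in\mathcal A$,

$$\langle V,Aw\rangle\le0\quad\Longrightarrow\quad\min_{G\in\mathcal G}\langle V,Gw\rangle<0.\tag{9}$$

Suppose the minimum is nonnegative. Then $Z_l(v_j,w)=0$ for all $l$ and $j$, so $w$ and all the $v_j$ lie in $T$. Let $v_j\neq0$. If $d\ge2$, write $v_j=\alpha w-\beta y$ with $\beta\ge0$ and $y\in T$ a unit vector orthogonal to $w$. The matrix $G$ which Lemma 4.2 assigns to $(w,y)$ satisfies $\alpha G(w,w)\ge\beta G(y,w)$. Thus $\alpha>\sigma\beta$, and (8) gives

$$A_j(v_j,w)\ge(\alpha-\sigma\beta)A_j(w,w)>0.$$

If $d=1$, then $v_j$ is a positive multiple of $w$, and again $A_j(v_j,w)>0$. Summing over $j$ gives $\langle V,Aw\rangle>0$, which proves (9).

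By compactness there is $\mu>0$ such that the minimum in (9) is at most $-2\mu$ whenever $\langle V,Aw\rangle\le0$. Put $M^0=\varepsilon J$, and let $M^1,\dots,M^N$ be the matrices $G+\mu J/\|J\|$ with $G\in\mathcal G$. They are positive and $\tau$-sectorial on $T$, and symmetric if $\tau=0$. Hence $H'$ is positive on $T$.

Let $M^0+A\in H+\varepsilon B$, and let $V,w$ be unit vectors. If $\langle V,Aw\rangle\ge0$, then $\langle V,M^0w\rangle\le\langle V,(M^0+A)w\rangle$. Otherwise some $i\geq1$ satisfies $\langle V,M^iw\rangle\le-\mu$, so that

$$\langle V,(M^0+\rho M^i)w\rangle\le\langle V,(M^0+A)w\rangle\quad\text{for all }\rho\ge\|A\|/\mu.$$

Replacing $V$ by $-V$, we obtain

$$\sup_{M\in H+\varepsilon B}\langle V,Mw\rangle\le\sup_{M\in H'}\langle V,Mw\rangle.$$

So $H'$ is an approximate Hessian at all points near $x_0$. When $H$ is bounded, one value of $\rho$ serves for every $A$, and the set $\{M^0,M^0+\rho M^1,\dots,M^0+\rho M^N\}$ suffices. □

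## 5. Example

Consider the problem

$$\min f^r(x)\quad\text{s.t.}\quad x_1,\dots,x_d\ge0,\quad x_{d+1}=\dots=x_n=0.$$

Its tangent cone at $0$ is $R^d_+$. By Theorem 3.2, any verification of [6, Theorem 4.1(ii)] with symmetric matrices needs at least $c\,m(n+(d-1)\sqrt K)$ generators for the recession cone. Theorem 4.1, applied with $H=\mathcal K^r$ and $T=R^d$, attains this order.

The Lagrangian condition of [6, Theorem 4.3] saves the factor $m$ and no more. Indeed, every Lagrangian there has the form $\langle\xi,f^r\rangle$ plus a linear function, with $\xi\in R^m_+\setminus\{0\}$. By (1), it satisfies Lemma 2.2(ii) for a positive multiple of the set $\mathcal K^r$ with $m=1$. So (2) holds with $m=1$ at every nonzero tangent direction, whichever multiplier is chosen, and the proof of Theorem 3.2 applies. The total number of symmetric recession matrices is therefore at least $c(n+(d-1)\sqrt K)$, even if both the multiplier and the approximate Hessian vary with the direction. Theorem 4.1 applied to the first objective attains this order.

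The same conclusions hold for finite approximate Hessians of $f^b$. We finish by comparing these with its Clarke generalized Hessian $\mathcal K^b$. The following estimate is a covering argument of a standard kind; see [3] for polyhedral approximations of the semidefinite cone.

**Proposition 5.1.** *Let a finite set $H$ be positive on a subspace $T$ of dimension $d\ge2$. If $\mathcal K^b\subseteq\operatorname{co}H$, then $|H|\ge\frac12(K/2d)^{(d-1)/2}$.*

*Proof.* Put $\delta=d/K$. We may assume $2\delta<1$. Restrict the first component of each element of $H$ to $T$, symmetrize it, and normalize its trace to one. This gives positive definite forms $S_i$.

For every unit vector $y\in T$, the form $(I+(K-1)yy^T)/(K+d-1)$ on $T$ is a convex combination of the $S_i$. Hence $S_i(y,y)\ge1-\delta$ for some $i$.

Let $y$ be uniform on the unit sphere of $T$, and let $y_1$ be a coordinate in an orthonormal basis. The density of $1-y_1^2$ is proportional to $s^{(d-3)/2}(1-s)^{-1/2}$, so $P(1-y_1^2\le2\delta)\le(2\delta)^{(d-1)/2}$. The function $\psi(s)=\max\{0,s-1+2\delta\}/\delta$ is convex. Diagonalizing $S_i$ and using Jensen's inequality, we find

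$$P(S_i(y,y)\ge1-\delta)\le E\psi(S_i(y,y))\le E\psi(y_1^2)\le2(2\delta)^{(d-1)/2}.$$

These events cover the sphere, which gives the bound. □

For instance, let $m=1$, $d=n\ge2$ and $K=8n$. A polytope of positive definite matrices containing the Clarke generalized Hessian of $f^b$ at $0$ has at least $2^{n-2}$ vertices. The smallest approximate Hessian of $f^b$ at $0$ consisting of symmetric positive definite matrices has a number of elements of order $n^{3/2}$.

In particular, the closed convex hull of an approximate Hessian need not contain the classical Hessian, contrary to the first assertion of property (ii) in [6, Section 2]. The simplest instance is $\{aa^T:\|a\|=1\}$ for the function $\|x\|^2/2$ with $n\ge2$. The optimality theorems of [6] do not use that assertion.
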